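# Bubbles in Sieve Value Function Iteration: Inconsistency and Sharp Thresholds in the Bus Fleet Model

Claude

*Autonomous unpublished manuscript*

Sieve value function iteration (SVFI) approximates a value function by the sieve element with the smallest Bellman residual. Arcidiacono, Bayer, Bugni, and James (2012) prove consistency for criteria comparable to the supremum norm, and illustrate the method with polynomials and least squares in a logit bus fleet model. We show that the guarantee cannot be extended to that setting. When sufficiently many states are drawn uniformly from a cube, the minimized one-step residual vanishes superexponentially in the degree $n$. Yet, in the limit, the fitted firm either never replaces an engine or replaces one every period. For the same model we locate two thresholds. The number of Bellman iterations needed to make all approximate minimizers consistent in sample is asymptotically $n\ln n/\ln(1/\beta)$. If the squared residual is instead integrated against a density of order $e^{-\kappa\sum_j x_j}$, SVFI with a fixed number of iterations is consistent for $\kappa$ below $2\lambda(1-\beta^{1/J})$ and inconsistent above it. Here $\beta$ is the discount factor, $J$ is the number of buses, and $1/\lambda$ is mean mileage per period.

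Keywords: Dynamic discrete choice, Sieve approximation, Bellman residual, Transversality.

JEL Codes: C14, C61, C63

## 1 Introduction

When a dynamic model is too large to solve exactly, a candidate solution is usually judged by how nearly it satisfies the Bellman equation. It is then natural to pick the candidate with the smallest residual. This idea goes back at least to Schweitzer and Seidmann (1985) and remains in current use (Rawat and Rust (2026)).

Arcidiacono, Bayer, Bugni, and James (2012), henceforth ABBJ, give it a nonparametric foundation. They minimize a distance between $\theta$ and $\Gamma^k\theta$ over a growing sieve, where $\Gamma$ is the Bellman operator, and prove that the result converges to the value function. Their Assumption A.2 requires the distance to be comparable to a metric in which $\Gamma$ contracts. Their Monte Carlo study, a fleet version of Rust (1987), lies outside that assumption: mileage is unbounded, the sieve consists of polynomials, and the distance is a sum of squares over states drawn from a cube.

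One might expect this gap to be technical. We show that it is not, and we determine what it takes to close it. For the ABBJ fleet model with polynomial sieves, we obtain the following.

1. *Inconsistency of the minimizer:* let $k=1$ and draw at least $n^{2J+1}$ states uniformly from a fixed cube of any size. The average replacement probability implied by the least squares minimizer has no limit points other than zero and one.

2. *The number of iterations:* in the same design, divergent sequences with superexponentially small residuals exist if $k\le(1-\epsilon)n\ln n/\ln(1/\beta)$. Every approximate minimizer is consistent in sample if $k\ge(1+\epsilon)n\ln n/\ln(1/\beta)$.

3. *The tail of the design:* fix $k$ and weight all states by a density with exponential tail rate $\kappa$. SVFI is consistent if $\kappa<2\lambda(1-\beta^{1/J})$ and inconsistent under the reverse inequality. With one bus, weighting by the model's own stationary distribution works if $\beta<1/2$ and fails if $\beta>1/2$.

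4. *Low degrees:* at ABBJ's one-bus parameters, an explicit quintic has a maximal residual 180 times smaller than the best in their Table 2. It gives a replacement probability below $0.0001$ at a state where the true one exceeds $0.94$.

For $k=1$ the negative parts of items 1–3 apply to the minimizers themselves. For $k\ge2$ they apply to approximate minimizers, which ABBJ's definition admits. None of this contradicts ABBJ's theorems. Nor does it question the accuracy of their reported numbers, which come from an iterated regression and, by item 4, do not minimize the maximal residual.

The mechanism is a competition between solutions. The Bellman equation has near-solutions containing a bubble, in the sense of Blanchard and Watson (1982): a term whose expected value grows at the rate of discount. A large bubble makes one action dominant. This switches off the logit nonlinearity and lets polynomials satisfy the equation extremely well. Our main technical result is a lower bound showing that no polynomial with the right choice probabilities can fit equally well.

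It is known that small residuals can mislead. Fujimoto et al. (2022) show that the Bellman equation on an incomplete data set has many false solutions. You, Molu, and Abraham (2025) exhibit multiple solutions in linear-quadratic problems and find numerically that training can reach an unstable one. Lee and Yang (2026) give a fixed, misspecified feature space whose residual minimizer yields a poor policy. In contrast, Ebrahimi Kahou et al. (2024) argue that machine learning methods tend to select the solution that satisfies transversality. Our results go beyond nonuniqueness and fixed misspecification. The sieve is dense, the design may cover every state, and the criterion strictly prefers a false solution. The positive results of Kristensen et al. (2021) concern a different method, based on the projected equation on a compact state space.

The sufficiency halves of our thresholds adapt known arguments. Item 3 uses the error propagation method of Munos (2007). Item 2 uses the principle, found in Winnicki et al. (2021), that lookahead must offset the amplification caused by extrapolation. To our knowledge, the lower bound and the location of both thresholds are new.

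Section 2 presents the model and Section 3 the two main lemmas. Sections 4 and 5 treat bounded and unbounded designs. Section 6 returns to ABBJ's parameters, and Section 7 concludes. Proofs are in the appendix.

## 2 The dynamic decision problem

### 2.1 The fleet model

A firm owns $J\ge1$ buses with mileages $x\in X=[0,\infty)^J$. Let $s(x)=\sum_jx_j$. Action $a=0$ keeps all engines, and action $a=j$ replaces engine $j$. Let $R_0x=x$, and let $R_jx$ be $x$ with coordinate $j$ set to zero.

The next state is $R_ax+\zeta$, where the coordinates of $\zeta$ are independent exponentials with rate $\lambda$. Flow utility is $\alpha s(R_ax)/J+RC\cdot1[a\ne0]$ plus an independent type-I extreme value shock. Throughout, $\alpha<0$, $RC\in\mathbb R$, and $\beta\in(0,1)$.

For a continuous $\theta$ of polynomial growth, put $P\theta(x)=E\,\theta(x+\zeta)$ and

$$v_a(x|\theta)=\alpha s(R_ax)/J+RC\cdot1[a\ne0]+\beta P\theta(R_ax).$$

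With $\gamma$ denoting Euler's constant, the Bellman operator and the implied choice probabilities are

$$\Gamma\theta=\gamma+\ln\sum_{a=0}^Je^{v_a(\cdot|\theta)},\qquad p_a(\cdot|\theta)=e^{\gamma+v_a(\cdot|\theta)-\Gamma\theta}.$$

Define $Mh(x)=\max_aPh(R_ax)$. This operator is monotone and subadditive, and

$$|\Gamma^t\theta-\Gamma^t\theta'|\le\beta^tM^t|\theta-\theta'|.\tag{2.1}$$

Since $Ms=s+J/\lambda$, the operator $\Gamma$ contracts in the supremum norm weighted by $w+s$, for a large constant $w$. The value function $V$ is its unique continuous fixed point of at most linear growth. Because $\Gamma$ maps nonincreasing functions to strictly decreasing ones, $V$ is strictly decreasing in each coordinate. The true probabilities $p_a(\cdot|V)$ are bounded away from zero on compact sets.

### 2.2 Definition of the approximation

Let $\Theta_n$ be the real polynomials of total degree at most $n$, and let $d_n$ be a pseudo-metric. The following is ABBJ's Definition 3.3, with $k$ allowed to depend on $n$.

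**Definition 2.1.** *A sequence $\hat\theta_n\in\Theta_n$ is an SVFI approximation with tolerance $\eta_n\to0$ if*

$$d_n(\hat\theta_n,\Gamma^k\hat\theta_n)\le\inf_{\theta\in\Theta_n}d_n(\theta,\Gamma^k\theta)+\eta_n.$$

Exact minimizers, when they exist, have $\eta_n=0$. All limits are taken as $n\to\infty$ with the model held fixed.

## 3 False and true solutions

### 3.1 Polynomial bubbles

Let $\Gamma_0\theta=\gamma+v_0(\cdot|\theta)$ be the Bellman operator of a firm that cannot replace engines. It has an affine fixed point $\ell$, with slope $\alpha/(J(1-\beta))$ in each coordinate. Set

$$r=\lambda(1-\beta^{1/J}).$$

Then $\beta Pe^{rs}=e^{rs}$, so $e^{rs}$ is a bubble. To build a polynomial counterpart, we pay that firm a fictitious reward $\delta s^n$ every $k$ periods. The reward can be tiny where the residual is checked and still have an enormous present value.

**Lemma 3.1.** *For $n,k\ge1$ and $\delta>0$, define*

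$$\theta^b=\ell+\delta\sum_{i\ge0}\beta^{ik}P^{ik}s^n\in\Theta_n,\qquad D=\delta\,\frac{\lambda\beta^{k+1}\,n!}{Jk\,r^n}-\frac{|\alpha|}{J(1-\beta)}.$$

*Suppose $D>0$. Then for all $x\in X$ and $j\ge1$, we have $\theta^b(x)\ge\ell(0)+Ds(x)$, $\;p_j(x|\theta^b)\le e^{RC-Dx_j}$, and*

$$|\theta^b-\Gamma^k\theta^b|(x)\le\delta s(x)^n+e^{RC}\Big(\sum_{j=1}^Je^{-Dx_j}+\frac{J\lambda}{(1-\beta)D}\Big).\tag{3.1}$$

### 3.2 A lower bound on the residual

For $\theta\in\Theta_n$, the functions $f_a=\gamma+v_a(\cdot|\theta)-\theta$ belong to $\Theta_n$ and satisfy

$$\Gamma\theta-\theta=\ln\sum_ae^{f_a},\qquad \ln p_a(\cdot|\theta)=f_a-(\Gamma\theta-\theta).\tag{3.2}$$

A small residual therefore means that several exponentials of polynomials nearly sum to one. Borel (1897) showed that exact identities among exponentials of entire functions are necessarily degenerate. The next lemma is an approximate version for positive terms. It does not depend on the fleet model.

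**Lemma 3.2.** *Let $K\subset\mathbb R^J$ be a cube, and fix $m$ and $c>0$. For infinitely many $n$, let $f_{0,n},\dots,f_{m,n}$ be real polynomials of degree at most $n$. Suppose that*

$$\Big|\ln\sum_ae^{f_{a,n}}\Big|\le n^{-cn}$$

*on $K$, outside a set whose measure tends to zero. Then, along a subsequence, each $f_{a,n}$ either converges to a constant uniformly on compact subsets of $\mathbb C^J$, or tends to $-\infty$ in measure on $K$.*

Thus residuals of order $n^{-cn}$ are out of reach for polynomials whose limiting choice probabilities depend on the state.

The fleet model also rules out constant interior probabilities. Let $\Lambda=\prod_j(1-\partial_j/\lambda)$. Integration by parts gives $\Lambda P\theta=P\Lambda\theta=\theta$ for every polynomial. Since $v_j$ does not depend on $x_j$, we have $\partial_jf_j=-\partial_j\theta$ and $\partial_j(f_0-f_j)=\alpha/J+\beta\partial_jP\theta$. Hence

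$$\Lambda\,\partial_j(f_0-f_j)+\beta\,\partial_jf_j=\alpha/J\ne0,\qquad j=1,\dots,J.\tag{3.3}$$

This is a differential form of the renewal identity used in conditional choice probability estimation (Arcidiacono and Miller (2011)).

## 4 Approximation on a bounded design

### 4.1 Assumptions

**Assumption A.1.** For some $L>0$ and each $n$, the states $x^1,\dots,x^{S_n}$ are independent uniform draws from $K=[0,L]^J$, with $S_n\ge n^{2J+1}$. The criterion is

$$d_n(f,g)^2=S_n^{-1}\sum_i\big(f(x^i)-g(x^i)\big)^2.$$

This is the criterion of ABBJ's Section 6, up to normalization. The condition on $S_n$ ensures that the failure below is not caused by overfitting a small sample.

### 4.2 Properties of the approximation

Let $\bar p(\theta)$ be the average over $K$ of the replacement probability $1-p_0(\cdot|\theta)$. The true value $\bar p(V)$ lies strictly between zero and one.

**Theorem 4.1.** *Let Assumption A.1 hold and let $k=1$. With probability one:*

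1. *$\inf_{\theta\in\Theta_n}d_n(\theta,\Gamma\theta)\le n^{-n/10}$ for all large $n$.*
2. *Every SVFI approximation with $\eta_n=O(n^{-cn})$ for some $c>0$ satisfies*

$$\min\{\bar p(\hat\theta_n),\,1-\bar p(\hat\theta_n)\}\to0\qquad\text{and}\qquad\liminf_n\,\sup_K|\hat\theta_n-V|>0.$$

Solving the minimization problem accurately enough therefore guarantees a wrong answer. Estimating the structural parameters $\pi=(\alpha,RC)$ cannot repair the fit.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\Pi\subset(-\infty,0)\times\mathbb R$ be compact. Let $\hat\theta_{n,\pi}$, $\pi\in\Pi$, be SVFI approximations with a common tolerance $O(n^{-cn})$, and let $\bar p_n(\pi)$ be the average replacement probabilities they imply at $\pi$. Then, with probability one,*

$$\sup_{\pi\in\Pi}\min\{\bar p_n(\pi),1-\bar p_n(\pi)\}\to0.$$

### 4.3 Iteration of the Bellman operator

In ABBJ's bound, a few iterations already reduce the constants substantially. Removing bubbles takes many more. Let $k_n^*=n\ln n/\ln(1/\beta)$.

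**Theorem 4.2.** *Let Assumption A.1 hold, let $k=k_n$, and fix $\epsilon\in(0,1)$. With probability one:*

1. *If $k_n\le(1-\epsilon)k_n^*$ for large $n$, there are $\hat\theta_n\in\Theta_n$ with $d_n(\hat\theta_n,\Gamma^{k_n}\hat\theta_n)\le n^{-\epsilon n/5}$ for large $n$ and $d_n(\hat\theta_n,V)\to\infty$.*
2. *If $k_n\ge(1+\epsilon)k_n^*$ for large $n$, every SVFI approximation satisfies $d_n(\hat\theta_n,V)\to0$.*

The sequence in part 1 is an SVFI approximation with tolerance $n^{-\epsilon n/5}$. In the regime of part 2, Eq. (2.1) gives $\sup_K|\Gamma^{k_n}0-V|=O(k_n\beta^{k_n})=o(n^{-n})$. By the time iteration makes the sieve safe, ordinary value iteration from zero has solved the problem without it.

## 5 Approximation on an unbounded design

### 5.1 Assumptions

The other natural remedy is to check the residual at every state. We grant the researcher the exact integral, so that there is no sampling error.

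**Assumption B.1.** The criterion is $d_n(f,g)=\|f-g\|_\mu$, the $L^2(\mu)$ distance. The probability measure $\mu$ has a density on $X$ lying between two positive multiples of $e^{-\kappa s(x)}$, for some $\kappa>0$.

### 5.2 Properties of the approximation

We measure the error in predicted behavior by

$$\mathcal E(\theta)=\max_a\|\ln p_a(\cdot|\theta)-\ln p_a(\cdot|V)\|_\mu .$$

Let $\kappa^*=2r=2\lambda(1-\beta^{1/J})$. The bubble $e^{rs}$ is square integrable exactly when $\kappa>\kappa^*$.

**Theorem 5.1.** *Let Assumption B.1 hold and fix $k\ge1$.*

1. *If $\kappa<\kappa^*$, there is a constant $C$ such that every SVFI approximation satisfies*
$$\|\hat\theta_n-V\|_\mu+\mathcal E(\hat\theta_n)\le C\Big(\inf_{\theta\in\Theta_n}\|\theta-V\|_\mu+\eta_n\Big)\to0.$$
2. *If $\kappa>\kappa^*$, there is an SVFI approximation whose residual and tolerance are $O(e^{-cn})$ for some $c>0$, with $\|\hat\theta_n-V\|_\mu\to\infty$ and $p_0(\cdot|\hat\theta_n)\to1$ almost everywhere.*
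3. *If $\kappa>\kappa^*$ and $k=1$, every SVFI approximation with $\eta_n=O(e^{-cn})$ for some $c>0$ satisfies $\mathcal E(\hat\theta_n)\to\infty$. If also $\kappa<2\lambda$, then $\|\hat\theta_n-V\|_\mu\to\infty$.*

At $\beta=0.99$ and $\lambda=20$, the critical mean mileage per bus for an exponential design is $1/\kappa^*=2.5$ when $J=1$ and about $24.9$ when $J=10$. ABBJ draw from $(0,1)$ and $(0,2)$, respectively.

ABBJ also suggest concentrating the design near the observed states. For the evaluation of a fixed policy, weighting by the stationary distribution makes the Bellman operator a contraction for every $\beta$ (Tsitsiklis and Van Roy (1997)). With optimal choice the outcome is different.

**Corollary 5.1.** *Let $J=1$, and let $\mu$ be the stationary distribution of mileage under the true choice probabilities. Its density satisfies Assumption B.1 with $\kappa=\lambda$. Hence part 1 of Theorem 5.1 applies if $\beta<1/2$, and parts 2 and 3 apply if $\beta>1/2$.*

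## 6 The Monte Carlo design revisited

Take ABBJ's values $J=1$, $\alpha=-5$, $RC=-10$, $\lambda=20$, and $\beta=0.99$. For $n\ge2$, define

$$W_n(x)=100\gamma+2500\sum_{i=2}^n\frac{(x/5)^i}{i!},\qquad\theta_n=W_n-W_n'/20.$$

For example, $\theta_5(x)=100\gamma-5x+49.5x^2+3.3x^3+0.165x^4+x^5/150$.

**Proposition 6.1.** *At these parameters, for all $x\in[0,1]$,*

$$|\theta_n-\Gamma\theta_n|(x)\le\max\Big\{\frac{25}{5^nn!},\;5.2\times10^{-5}\Big\},\qquad p_1(x|\theta_n)\le5.2\times10^{-5}.$$

*The true replacement probability satisfies $p_1(1|V)>0.94$.*

Table 1: Maximal absolute Bellman residual

| Degree | Reported in ABBJ's Table 2 (10,000 draws) | Upper bound for $\theta_n$ (all of $[0,1]$) |
|---|---|---|
| 2 | 0.85165 | 0.5 |
| 3 | 0.23755 | 0.034 |
| 4 | 0.07202 | 0.0017 |
| 5 | 0.05776 | 0.000067 |
| 6 | 0.01338 | 0.000052 |
| 7 | 0.01210 | 0.000052 |

At every degree from two to seven, this measure of fit favors a firm that almost never replaces its engine over the approximation ABBJ report.

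## 7 Conclusion

In the fleet model with polynomial sieves, ABBJ's consistency theorem does not survive the passage to least squares on a bounded design. Consistency is recovered by about $n\ln n/\ln(1/\beta)$ Bellman iterations (in sample), or by a design with exponential tail rate below $2\lambda(1-\beta^{1/J})$. Neither constant can be improved.

We have not treated the boundary cases of the two thresholds, the behavior of exact minimizers in the inconsistent regimes when $k\ge2$, or the large-$n$ behavior of ABBJ's iterated regression.

## References

Anthony, M., and P. L. Bartlett (1999): *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Arcidiacono, P., P. Bayer, F. A. Bugni, and J. James (2012): "Approximating High-Dimensional Dynamic Models: Sieve Value Function Iteration," Federal Reserve Bank of Cleveland Working Paper 12-10R.

Arcidiacono, P., and R. A. Miller (2011): "Conditional Choice Probability Estimation of Dynamic Discrete Choice Models with Unobserved Heterogeneity," *Econometrica*, 79(6).

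Blanchard, O. J., and M. W. Watson (1982): "Bubbles, Rational Expectations and Financial Markets," NBER Working Paper 945.

Borel, É. (1897): "Sur les zéros des fonctions entières," *Acta Mathematica*, 20.

Brudnyi, Y. A., and M. I. Ganzburg (1973): "On an Extremal Problem for Polynomials in $n$ Variables," *Mathematics of the USSR-Izvestiya*, 7.

Ebrahimi Kahou, M., J. Fernández-Villaverde, S. Gómez-Cardona, J. Perla, and J. Rosa (2024): "Spooky Boundaries at a Distance: Inductive Bias, Dynamic Models, and Behavioral Macro," NBER Working Paper.

Fujimoto, S., D. Meger, D. Precup, O. Nachum, and S. S. Gu (2022): "Why Should I Trust You, Bellman? The Bellman Error is a Poor Replacement for Value Error," *International Conference on Machine Learning*.

Kristensen, D., P. K. Mogensen, J. M. Moon, and B. Schjerning (2021): "Solving Dynamic Discrete Choice Models Using Smoothing and Sieve Methods," *Journal of Econometrics*, 223(2).

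Lee, D., and H. Yang (2026): "Bellman Residual Minimization for Control: Geometry, Stationarity, and Convergence," arXiv:2601.18840.

Munos, R. (2007): "Performance Bounds in $L_p$-norm for Approximate Value Iteration," *SIAM Journal on Control and Optimization*, 46(2).

Rawat, P., and J. Rust (2026): "Dynamic Discrete Choice and Inverse Reinforcement Learning: Inferring Preferences and Beliefs From Human Behavior," arXiv:2608.24362.

Rust, J. (1987): "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica*, 55(5).

Schweitzer, P. J., and A. Seidmann (1985): "Generalized Polynomial Approximations in Markovian Decision Processes," *Journal of Mathematical Analysis and Applications*, 110(2).

Tsitsiklis, J. N., and B. Van Roy (1997): "An Analysis of Temporal-Difference Learning with Function Approximation," *IEEE Transactions on Automatic Control*, 42(5).

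Winnicki, A., J. Lubars, M. Livesay, and R. Srikant (2021): "The Role of Lookahead and Approximate Policy Evaluation in Reinforcement Learning with Linear Value Function Approximation," arXiv:2109.13419.

You, H., L. Molu, and I. Abraham (2025): "Is Bellman Equation Enough for Learning Control?" arXiv:2503.02171.

## Appendix A Technical appendix

For a cube $K$, let $\nu$ be the uniform probability on $K$ and let $\|g\|_K=\sup_K|g|$. For $z\in\mathbb C^J$, let $\|z\|=\max_j|z_j|$.

We use three classical inequalities for a nonzero real polynomial $g$ of degree at most $N\ge1$. The Remez inequality (Brudnyi and Ganzburg (1973)) states that $\|g\|_K\le(4J/\nu(E))^N\sup_E|g|$ for measurable $E\subset K$. In particular,

$$\nu\{|g|\le t\|g\|_K\}\le4J\,t^{1/N}.\tag{A.1}$$

The inequalities of Markov and Bernstein, applied one variable at a time, give a constant $c_K$ such that

$$\|\partial_ig\|_K\le c_KN^2\|g\|_K,\qquad|g(z)|\le\big(c_K(1+\|z\|)\big)^{JN}\|g\|_K.\tag{A.2}$$

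**Proof of Lemma 3.1.** The coefficients of $P^Ts^n$ grow polynomially in $T$, so the series defines an element of $\Theta_n$. Put

$$\theta_t=\Gamma_0^t\theta^b=\ell+\delta\sum_{i\ge0}\beta^{ik+t}P^{ik+t}s^n.$$

Then $\theta^b-\theta_k=\delta s^n$.

We first show that $\partial_j\theta_t\ge D$ on $X$ for $1\le t\le k$. The total mileage added in $T$ periods is a Gamma variable $G$ with shape $JT$ and rate $\lambda$. Therefore

$$\partial_jP^Ts^n\ge n\,E[G^{n-1}]=n!\,\lambda^{1-n}\binom{JT+n-2}{n-1}.$$

Let $q=\beta^{1/J}$ and $w_m=q^m\binom{m+n-2}{n-1}$, so that $\sum_{m\ge1}w_m=q(1-q)^{-n}$. Round each $m\ge1$ up to the nearest $m'\in\{J(ik+t):i\ge0\}$. Then $m'-m<Jk$, so $w_{m'}\ge\beta^kw_m$, and each $m'$ arises at most $Jk$ times. Hence

$$\sum_{i\ge0}w_{J(ik+t)}\ge\frac{\beta^kq}{Jk(1-q)^n}.$$

Since $q\ge\beta$ and $r=\lambda(1-q)$, this gives $\partial_j\theta_t\ge D$. It follows that $\theta^b\ge\theta_k\ge\ell(0)+Ds$.

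Next, $\gamma+v_0(x|\theta_{t-1})=\theta_t(x)$ and $\gamma+v_j(x|\theta_{t-1})=RC+\theta_t(R_jx)$. Thus $v_j-v_0\le RC-Dx_j$ at each of $\theta_0,\dots,\theta_{k-1}$. This proves the bound on $p_j$. It also shows that

$$0\le\Gamma\theta_{t-1}-\theta_t\le B,\qquad B(x)=\sum_je^{RC-Dx_j}.$$

Let $\Delta_t=\Gamma^t\theta^b-\theta_t$, which is nonnegative by monotonicity. Eq. (2.1) gives $\Delta_t\le B+\beta M\Delta_{t-1}$, with $\Delta_0=0$. Moreover $MB\le b$, where $b=Je^{RC}\lambda/D$. By induction, $\Delta_t\le B+\beta b/(1-\beta)$. Eq. (3.1) follows from $\theta^b-\Gamma^k\theta^b=\delta s^n-\Delta_k$. □

**Proof of Lemma 3.2.** The argument adapts the classical proof of Borel's theorem by differentiation and elimination. Fix a free ultrafilter on the set of indices $n$. Limits, $O(\cdot)$, and "eventually" refer to this ultrafilter, and we suppress the subscript $n$. Both modes of convergence in the lemma are metrizable, so convergence along the ultrafilter yields the required subsequence.

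We use three terms for sequences.

- Functions $F$ are *negligible* if $\nu\{|F|>n^{-c'n}\}\to0$ for some $c'>0$.
- Real polynomials $g$ are *moderate* if $\deg g=O(n)$ and $\|g\|_K\le e^{O(n)}$.
- Polynomials $f$ are *tame* if, for some $\tau,C>0$, eventually $|f(z)-f(0)|\le n^C$ whenever $\|z\|\le n^\tau$.

Moderate sequences are closed under sums, products, and derivatives. By the Remez inequality, a moderate $g$ is negligible if and only if eventually $\|g\|_K\le n^{-c'n}$ for some $c'>0$. In that case its derivatives are negligible too. Otherwise, for every $\tau>0$, eventually $\|g\|_K\ge n^{-\tau n}$, and Eq. (A.1) gives $\nu\{|g|\le n^{-2\tau n}\}\to0$. Consequently:

(∗) If $g$ is moderate and not negligible, and $gF$ is negligible, then $F$ is negligible.

*Step 1: reduction to moderate exponents.* Put $y_a=e^{f_a}$. Outside a set of vanishing measure, every $y_a$ is at most 2. If $y_a$ is negligible, then $f_a\to-\infty$ in measure, and we discard the index $a$.

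For each remaining index, $\nu\{y_a>n^{-n}\}$ has a positive limit. Thus $|f_a|\le n\ln n$ on a set of measure bounded away from zero, and $f_a$ is moderate by the Remez inequality. Add one more index, with exponent $f=0$ and $y=1$.

Call a vector $A=(A_a)$ of moderate sequences a *relation* if $\sum_aA_ay_a$ is negligible. Its *support* is the set of $a$ for which $A_a$ is not negligible. By hypothesis, $(1,\dots,1,-1)$ is a relation. Linear combinations of relations with moderate coefficients are relations.

If $A$ is a relation, so is the vector $A^{(i)}$ with entries $\partial_iA_a+A_a\partial_if_a$. To see this, let $F=\sum_aA_ay_a$ be negligible with exponent $c'$, and put $h=n^{-c'n/2}$. Outside a set of vanishing measure, $x$ and $x+he_i$ lie in $K$, $|F|\le h^2$ at both points, and all $y_a(x)\le2$. On the segment between these points, $y_a\le3$, and so $|\partial_i^2F|\le e^{O(n)}$. Taylor's formula gives $|\partial_iF(x)|\le2h+he^{O(n)}$, so $\partial_iF$ is negligible.

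*Step 2: elimination.* Let $T$ be the set of indices with tame exponents. It contains the added index. We claim that it contains every remaining index. Suppose not.

Call a relation *split* if $\sum_{a\notin T}A_ay_a$ is negligible. The relation $(1,\dots,1,-1)$ is not split, because the $y_a$ are positive and not negligible. Choose a relation $A$ that is not split and has the smallest possible support. That support contains some $a\in T$ and some $b\notin T$, since otherwise $A$ would be split.

Fix $i$ and consider the relation $\tilde A=A_aA^{(i)}-A^{(i)}_aA$. Its support lies in that of $A$ and omits $a$, so it is split. Likewise, the support of $\tilde A_bA-A_b\tilde A$ lies in that of $A$ and omits $b$, so this relation is split. Hence $\tilde A_bA$ is split, and (∗) forces $\tilde A_b$ to be negligible.

Write $f=f_b-f_a$ and $G=A_aA_b$. We have shown that

$$H_i=G\,\partial_if+A_a\partial_iA_b-A_b\partial_iA_a\tag{A.3}$$

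satisfies $\|H_i\|_K\le n^{-c'n}$ eventually, for some $c'>0$ and all $i$. By (∗), $G$ is not negligible.

*Step 3: $f$ is tame.* Let $N=O(n)$ be a positive bound on the degrees of $G$ and the $H_i$. Let $x^*$ maximize $|G|$ on $K$, and put $\rho=n^\tau$ for a small $\tau>0$. Fix $w\in\mathbb C^J$ with $\|w\|=1$, and factor

$$G(x^*+tw)=g_0\prod_l(t-t_l).$$

The real polynomial $\tilde g(\sigma)=|g_0|\prod_l(\sigma-|t_l|)$ satisfies $|\tilde g(0)|=\|G\|_K$. The points of $[\rho,2\rho]$ at distance at least $\rho/(4N)$ from every $|t_l|$ form a closed set of length at least $\rho/2$. By the Remez inequality on $[0,2\rho]$, one such point $\sigma$ has $|\tilde g(\sigma)|\ge16^{-N}\|G\|_K$.

On the circle $|t|=\sigma$ we have $|G(x^*+tw)|\ge|\tilde g(\sigma)|$. Multiply Eq. (A.3) by $w_i/G$ and sum over $i$. The $t_l$ are the zeros of $A_a$ and $A_b$ on this complex line, so on the circle

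$$\Big|\frac{d}{dt}f(x^*+tw)\Big|\le\sum_l\frac1{|t-t_l|}+\frac{\sum_i|H_i(x^*+tw)|}{16^{-N}\|G\|_K}\le\frac{4N^2}{\rho}+\frac{e^{O(n)}\rho^{JN}n^{-c'n}}{\|G\|_K}.$$

The last step uses Eq. (A.2). Since eventually $\|G\|_K\ge n^{-\tau n}$, the final term is eventually at most one if $\tau$ is small, uniformly in $w$.

By the maximum principle, the derivative is at most $4N^2+1$ for all $|t|\le\rho$. Hence $|f(z)-f(x^*)|\le\rho(4N^2+1)$ whenever $\|z-x^*\|\le\rho$, and $f$ is tame. Then $f_b=f_a+f$ is tame, which contradicts $b\notin T$. This proves the claim of Step 2.

*Step 4: passage to the limit.* Every remaining $f_a$ is tame. By Cauchy's estimate, its homogeneous part of degree $l\ge1$ is at most $n^{C-\tau l}\|z\|^l$ in modulus. Thus $f_a=g_a+o(1)$ uniformly on compact subsets of $\mathbb C^J$, where $g_a$ is the Taylor polynomial of a fixed degree exceeding $C/\tau$.

If $\|g_a\|_K\to\infty$, Eq. (A.1) gives $|f_a|\to\infty$ in measure. Because $y_a\le2$ outside a set of vanishing measure, $f_a\to-\infty$ in measure. Otherwise $g_a$ converges to a real polynomial $\bar g_a$.

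Summing over indices of the second kind, $\sum e^{\bar g_a}=1$ on $K$, and hence on $\mathbb R^J$ by analyticity. Along any real line, each $\bar g_a$ is nonpositive, so it is constant or tends to $-\infty$. The constant terms must then sum to one, which leaves no room for others. Every $\bar g_a$ is therefore constant. □

**Lemma A.1.** *Let Assumption A.1 hold, and let $\nu_n$ be the empirical measure of the draws. Let $\mathcal C_n$ consist of the sets $\{x:|\ln\sum_{a=0}^Je^{g_a(x)}|>t\}$, with $g_a\in\Theta_n$ and $t\ge0$. Then $\sup_{E\in\mathcal C_n}|\nu_n(E)-\nu(E)|\to0$ with probability one.*

**Proof.** We use Theorem 8.14 of Anthony and Bartlett (1999). Suppose a class has $d$ real parameters, and membership is decided by at most $u$ arithmetic operations, comparisons, and exponentiations, of which at most $q$ are exponentiations. The theorem states that its VC dimension is at most

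$$(d(q+1))^2+11d(q+1)\big(u+\log_2(9d(q+1))\big).$$

Here $d,u=O(n^J)$ and $q=O(1)$, so the dimension is at most some $m_n=O(n^{2J})$. By the Vapnik–Chervonenkis inequality, for large $n$ the supremum exceeds $\epsilon$ with probability at most $8(eS_n/m_n)^{m_n}e^{-S_n\epsilon^2/32}$. This is summable, since $S_n/m_n\to\infty$ and $S_n\ge n$. □

Taking every $g_a=\theta-\ln(J+1)$ shows that $\mathcal C_n$ contains the sets $\{|\theta|>t\}$ for $\theta\in\Theta_n$.

**Proof of Theorem 4.1.** Part 1 is Theorem 4.2(1), proved below, with $k_n=1$ and $\epsilon=1/2$.

For part 2, there is $c'>0$ such that $d_n(\hat\theta_n,\Gamma\hat\theta_n)\le n^{-2c'n}$ for large $n$. The fraction of draws at which the absolute residual exceeds $n^{-c'n}$ therefore tends to zero. By Lemma A.1 and Eq. (3.2), the polynomials $f_a$ associated with $\hat\theta_n$ satisfy the hypothesis of Lemma 3.2.

Take any subsequence, and pass to a further subsequence given by that lemma. At least one $f_a$ converges to a constant, because $\sum_ae^{f_a}\to1$ in measure. Locally uniform convergence on $\mathbb C^J$ implies convergence of all derivatives. By Eq. (3.3), $f_0$ and $f_j$ cannot both converge to constants, for any $j\ge1$. Two cases remain.

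In the first case, $f_0$ converges and every other $f_j$ tends to $-\infty$ in measure. Then $\bar p(\hat\theta_n)\to0$. Moreover,

$$\hat\theta_n(x)-\hat\theta_n(R_1x)=RC+f_0(R_1x)-f_1(x)\to\infty$$

in measure, so $\sup_K|\hat\theta_n-V|\to\infty$.

In the second case, $f_0\to-\infty$ in measure and some $f_j$ converges. Then $\bar p(\hat\theta_n)\to1$, and

$$\hat\theta_n(x)-\hat\theta_n(R_jx)=f_j(R_jx)-f_j(x)\to0$$

on $K$. Since $V(x)<V(R_jx)$ whenever $x_j>0$, the error $\sup_K|\hat\theta_n-V|$ stays away from zero.

The original subsequence was arbitrary, so both conclusions follow. □

**Proof of Corollary 4.1.** The right side of Eq. (3.1) is largest at the largest values of $|\alpha|$ and $RC$. So the proof of Theorem 4.2(1) gives Theorem 4.1(1) uniformly over $\Pi$. Lemma A.1 does not involve $\pi$, and the right side of Eq. (3.3) is bounded away from zero on $\Pi$. The preceding argument for $\bar p$ therefore applies along every sequence $\pi_n\in\Pi$. □

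**Proof of Theorem 4.2.** *Part 1.* Take $\hat\theta_n=\theta^b$ with $\delta=n^{-\epsilon n/3}$. Since $\beta^{k_n}\ge n^{-(1-\epsilon)n}$ and $n!\ge(n/e)^n$, we have $D\ge n^{2\epsilon n/3}e^{-O(n)}$. The $L^2(\nu)$ norm of the right side of Eq. (3.1) is at most

$$\delta(JL)^n+O(D^{-1/2})\le n^{-\epsilon n/4}$$

for large $n$. By Chebyshev's inequality, its sample norm exceeds $n^{-\epsilon n/5}$ with probability at most $n^{-\epsilon n/10}$. The Borel–Cantelli lemma gives the residual bound.

By Lemma A.1, eventually at least a quarter of the draws have $x_1>L/2$. Since $\theta^b\ge\ell(0)+Ds$, it follows that $d_n(\theta^b,V)\to\infty$.

*Part 2.* Let $\theta\in\Theta_n$ be nonzero. By Eq. (A.1), $|\theta|>(8J)^{-n}\|\theta\|_K$ on at least half of $K$. Lemma A.1 then gives, for large $n$ and all $\theta\in\Theta_n$,

$$\|\theta\|_K\le2(8J)^nd_n(\theta,0).$$

The one-dimensional Remez inequality, on the ray from the origin through $y\in X$, gives $|\theta(y)|\le(4\max\{1,s(y)/L\})^n\|\theta\|_K$. As $V$ has linear growth,

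$$|\theta-V|\le e^{O(n)}(1+d_n(\theta,0))(1+s)^n\quad\text{on }X.$$

On increasing functions of $s$, the operator $M$ coincides with $P$. The $n$th moment of a Gamma variable with shape $Jk$ and rate $\lambda$ is at most $((Jk+n)/\lambda)^n$. So Eq. (2.1) and Minkowski's inequality yield

$$\|\Gamma^k\theta-V\|_K\le\omega_n(1+d_n(\theta,0)),\qquad\omega_n=\beta^k(k+n)^ne^{O(n)},\tag{A.4}$$

where the $O(n)$ term does not depend on $k$. The factor $\beta^k(k+n)^n$ decreases in $k$ for $k\ge n/\ln(1/\beta)$. Hence $\omega_n\le n^{-\epsilon n}(\ln n)^ne^{O(n)}\to0$.

By the Weierstrass theorem and Eq. (A.4), the infimum in Definition 2.1 tends to zero. Applying Eq. (A.4) to $\hat\theta_n$ gives

$$(1-\omega_n)\,d_n(\hat\theta_n,V)\le d_n(\hat\theta_n,\Gamma^k\hat\theta_n)+\omega_n(1+\|V\|_K)\to0.\qquad\square$$

**Proof of Theorem 5.1.** We first bound $M^t$ when $\kappa<2\lambda$. Let $\phi=\lambda/(\lambda-\kappa/2)$.

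Given increments $\zeta^1,\dots,\zeta^t$, consider the $(t+1)^J$ random vectors whose $j$th coordinate is either $x_j+\zeta^1_j+\dots+\zeta^t_j$, or $\zeta^i_j+\dots+\zeta^t_j$ for some $1\le i\le t$. They include every state reachable from $x$ in $t$ periods. Induction on $t$ shows that, for $h\ge0$,

$$M^th(x)\le E\max_Yh(Y)\le\sum_YE\,h(Y),$$

where $Y$ ranges over these vectors.

Each map $h\mapsto E\,h(Y)$ is a tensor product of $J$ operators on $L^2([0,\infty),e^{-\kappa x}dx)$. In that space, a shift by $z$ has norm at most $e^{\kappa z/2}$. So the one-bus transition operator $P_1$ has norm at most $Ee^{\kappa\zeta_1/2}=\phi$. By the Cauchy–Schwarz inequality, $h\mapsto P_1h(0)$ is a bounded functional.

Each factor is either $P_1^t$ or the map from $h$ to the constant $P_1^ih(0)$, for some $1\le i\le t$. Its norm is therefore $O(\phi^t)$. Thus, for a constant $C_0$,

$$\|M^th\|_\mu\le C_0(t+1)^J\phi^{Jt}\|h\|_\mu.\tag{A.5}$$

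Since $|\ln p_a(\cdot|\theta)-\ln p_a(\cdot|V)|\le2\beta M|\theta-V|$, there is also a constant $C_1$ with

$$\mathcal E(\theta)\le C_1\|\theta-V\|_\mu.\tag{A.6}$$

*Part 1.* The condition $\kappa<\kappa^*$ gives $\kappa<2\lambda$ and $\beta\phi^J<1$. By Eqs. (2.1) and (A.5), the operators $\Gamma^t$ have Lipschitz constants $b_t$ in $L^2(\mu)$ with $\sum_tb_t<\infty$. Hence $\Gamma^t\theta\to V$, and telescoping gives

$$\|\theta-V\|_\mu\le\Big(\sum_{i\ge0}b_{ik}\Big)\|\theta-\Gamma^k\theta\|_\mu.$$

Conversely, $\|\theta-\Gamma^k\theta\|_\mu\le(1+b_k)\|\theta-V\|_\mu$. These two inequalities, Definition 2.1, and Eq. (A.6) give the stated bound. It tends to zero because the Laguerre polynomials are complete.

*Part 2.* Choose $r<r_1<r_2<\kappa/2$, and take $\hat\theta_n=\theta^b$ with $\delta=r_1^n/n!$. Then $D$ is of order $(r_1/r)^n$. Also $\delta s^n\le(r_1/r_2)^ne^{r_2s}$, and $e^{r_2s}\in L^2(\mu)$. Eq. (3.1) gives

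$$\|\theta^b-\Gamma^k\theta^b\|_\mu=O\big((r_1/r_2)^n+D^{-1/2}\big).$$

The remaining claims follow from the other two bounds in Lemma 3.1.

*Part 3.* By part 2, $\|\hat\theta_n-\Gamma\hat\theta_n\|_\mu$ decays exponentially. Suppose that $\mathcal E(\hat\theta_n)$ is bounded along a subsequence. The true log probabilities have linear growth, so by Eq. (3.2) the polynomials $f_a$ are bounded in $L^2(\mu)$ along that subsequence.

Expand $f_a$ in the products $\prod_jL_{i_j}(\kappa x_j)$ of Laguerre polynomials, which are orthonormal for the density $\kappa^Je^{-\kappa s}$. There are at most $(n+1)^J$ terms, and their coefficients are bounded. Also,

$$|L_i(z)|\le\sum_l\binom il\frac{|z|^l}{l!}\le\sum_l\frac{(i|z|)^l}{(l!)^2}\le e^{2\sqrt{i|z|}}.$$

Hence $|f_a(z)|\le e^{O(n^{3/4})}$ for $\|z\|\le\sqrt n$.

Let $\tilde f_a$ be the Taylor polynomial of $f_a$ at the origin of degree $n'=\lfloor n/\ln n\rfloor$. By Cauchy's estimate, on $[0,1]^J$ and for large $n$,

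$$|f_a-\tilde f_a|\le e^{O(n^{3/4})}\sum_{l>n'}n^{-l/2}\le e^{-n/3}.$$

Combine this with Chebyshev's inequality for the residual. For some $c'>0$, outside a subset of $[0,1]^J$ of vanishing measure,

$$\Big|\ln\sum_ae^{\tilde f_a}\Big|\le e^{-c'n}\le(n')^{-c'n'}.$$

Pass to a subsequence on which $n'$ strictly increases, and apply Lemma 3.2 with $n'$ in place of $n$. The $L^2$ bound excludes divergence to $-\infty$, so each $\tilde f_a$ converges to a constant along a further subsequence. Every derivative of $f_a$ of fixed positive order then tends to zero at the origin. This contradicts Eq. (3.3).

Therefore $\mathcal E(\hat\theta_n)\to\infty$. The final claim follows from Eq. (A.6). □

**Proof of Corollary 5.1.** Write $p_a=p_a(\cdot|V)$. Since $V$ is decreasing, $p_0/p_1\le e^{\alpha x-RC}$. So $p_0$ is integrable and $p_1$ is bounded away from zero. The second fact gives Doeblin's condition, and the stationary distribution is unique.

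Let $g(x)=\exp(-\lambda\int_0^xp_1)$. Then $\lambda\int_0^\infty p_1g=1$ and $(e^{\lambda x}g)'=\lambda p_0e^{\lambda x}g$. Integrating the second identity and using the first,

$$g(x)=\lambda e^{-\lambda x}\int_0^\infty p_1g+\int_0^x\lambda e^{-\lambda(x-y)}p_0(y)g(y)\,dy.$$

This is the stationarity equation, so the density is proportional to $g$. Finally, $e^{\lambda x}g(x)=\exp(\lambda\int_0^xp_0)$ lies between two positive constants. Thus $\kappa=\lambda$, while $\kappa^*=2\lambda(1-\beta)$. □

**Proof of Proposition 6.1.** Since $\theta_n=\Lambda W_n$, we have $P\theta_n=W_n$. Therefore

$$\theta_n-\Gamma_0\theta_n=0.01W_n-0.05W_n'+5x-\gamma=25(x/5)^n/n!.$$

At $\theta_n$ we also have $v_0-v_1\ge10-5x+49.5x^2>9.87$, and $e^{-9.87}<5.2\times10^{-5}$. This bounds both $p_1$ and $\Gamma\theta_n-\Gamma_0\theta_n=\ln(1+e^{v_1-v_0})$. The residual is the difference of the nonnegative terms $\theta_n-\Gamma_0\theta_n$ and $\Gamma\theta_n-\Gamma_0\theta_n$, which gives the stated bound.

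For the true model, let $z=v_0(\cdot|V)-v_1(\cdot|V)$ and $\psi(t)=\ln(1+e^t)$. Since $v_1$ is constant and $V=\gamma+v_1+\psi(z)$, there is a constant $c$ such that

$$z(x)=c-5x+\beta P[\psi(z)](x),\qquad z(0)=10.$$

Substitute this equation into itself, using $\psi(z)\ge z$ eight times and then $\psi\ge0$. Mean mileage after $t$ periods is $t/20$, so

$$10\ge\sum_{t=0}^8\beta^t(c-t/4)\ge(c-1)\sum_{t=0}^8\beta^t.$$

The second inequality holds because the $\beta^t$-weighted mean of $t$ is at most 4. The last sum exceeds $8.6$, so $c<2.17$.

Since $z$ is decreasing, $z(1)\le c-5+\psi(z(1))$. Hence $\ln p_0(1|V)=z(1)-\psi(z(1))<-2.83$, and $p_0(1|V)<0.06$. □
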